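# Sharp Analysis of Stability and Excess Risk for Stochastic Gradient Descent with Hölder Continuous Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Lei and Ying (2020) bounded the excess risk of multi-pass stochastic gradient descent (SGD) for nonnegative convex losses with $\alpha$-Hölder continuous subgradients, without assuming bounded gradients. We determine the worst-case excess risk in this setting up to constants, jointly in the step size, the number of iterations $T$, the sample size $n$ and the noise level. Firstly, we show that model stability affects the excess risk only through its power $1+\alpha$. This lowers the budget beyond which SGD attains the rate $n^{-1/2}$ from $n^{(2-\alpha)/(1+\alpha)}$ to $n^{2/(1+\alpha)^2}$ iterations. It also lowers the smoothness needed for every budget $T\ge n$ to suffice from $\alpha\ge1/2$ to $\alpha\ge\sqrt2-1$. Secondly, we prove matching lower bounds for constant step sizes, for every $\alpha\in[0,1]$ and every noise level, once $T$ exceeds a constant multiple of $n\log n$. Both new thresholds are therefore exact. Finally, we show that a constant number of passes attains the noise-dependent rate for every $\alpha$, so the optimally tuned risk need not be monotone in $T$.

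## 1 Introduction

SGD is usually run for many passes over a training set. Its gradients then stop being unbiased estimates of population gradients, and algorithmic stability is the main tool for obtaining guarantees that do not depend on the dimension [4, 6].

Lei and Ying [10] introduced on-average model stability and applied it to convex losses with $\alpha$-Hölder continuous subgradients. This scale runs from Lipschitz losses ($\alpha=0$) to smooth losses ($\alpha=1$). Their Theorems 4 and 7 give excess risk

- $O(n^{-1/2})$ with $T\asymp n$ if $\alpha\ge1/2$;
- $O(n^{-1/2})$ with $T\asymp n^{(2-\alpha)/(1+\alpha)}$ if $\alpha<1/2$;
- $O(n^{-(1+\alpha)/2})$ with $T\asymp n^{2/(1+\alpha)}$ if the best model has zero risk.

These results do not say whether the exponents are properties of SGD or of the analysis. The lower bounds we know of concern only the two ends of the scale. We answer the question on the whole scale, with the following contributions.

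• Firstly, we give a new link between stability and excess risk. An $\epsilon$-stable algorithm pays $\epsilon^{1+\alpha}$, whereas the link in [10] charges $\epsilon$ when the optimal risk is a positive constant. The resulting bounds for SGD allow projections and varying step sizes.

• Secondly, we show that these bounds cannot be improved. Normalize the Hölder constant and the norm of the best model to one. Let $\nu$ bound the risk of the best model, and let $\sigma^2$ bound the second moment of the gradient there. For a constant step size $\eta\le1/2$ and $T\ge C_\alpha n\log n$, the worst-case excess risk is of order
$$
\min\Big\{R^{1+\alpha},\ \frac{R^2}{\tau}+\frac{\tau R^{2\alpha}}{n^{1+\alpha}}\Big\}+\Big(\eta^{\frac1{1-\alpha}}\sqrt T\Big)^{1+\alpha},
\qquad \tau=\eta T,\quad R^2=1+\min\Big\{\nu\tau,\frac{\sigma^2\tau^2}{n}\Big\}.
$$
The last summand is absent when $\alpha=1$. After tuning $\eta$, the order is
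$$
\frac{\sigma}{\sqrt n}+n^{-\frac{1+\alpha}{2}}+T^{-\frac{(1+\alpha)^2}{4}}\qquad(\sigma\le\sqrt n).
$$

• Thirdly, we show that the last term of the tuned rate disappears when $T\asymp n$. All three rates of [10] listed above are thus attained with linearly many iterations.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 contains the upper bounds, Section 5 the lower bounds, and Section 6 the conclusions. All proofs are in the appendices.

## 2 Related Work

We group earlier work into stability and its consequences, upper bounds for SGD, and lower bounds.

**Algorithmic Stability.** The relation between stability and generalization was developed in [4, 15]. We use the on-average model stability of [10]. Stability gives faster excess risk bounds under Bernstein or curvature conditions [7, 22]. We impose no such condition.

**Generalization Analysis of SGD.** Hardt et al. [6] treated smooth Lipschitz losses. Bassily et al. [2] found the tight uniform argument stability $\eta\sqrt T+\eta T/n$ for Lipschitz losses. For smooth losses, on-average analyses are also available for full-batch, preconditioned and momentum methods [14, 18, 9]. For Hölder continuous gradients, the exponent $(2-\alpha)/(1+\alpha)$ and the threshold $1/2$ reappear in the analysis of private SGD [19]. Koren et al. [8] showed that $n$ steps of SGD with replacement, with a special averaging, attain the rate $n^{-1/2}$ for Lipschitz losses on a bounded domain. Our bound for few passes builds on their observation that an example not yet sampled acts as a fresh one.

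**Lower Bounds.** For Lipschitz losses, the term $\eta\sqrt T$ is necessary for gradient descent [1, 11]. Vansover-Hager et al. [17] proved the same for SGD with replacement after order $n\log n$ steps, in dimension $O(n)$. Burla and Livni [5] obtained the lower bound $\min\{1,(\eta T/n^{3/2})^{1/2}\}$ for projected gradient descent on non-smooth losses when $\eta T>\sqrt n$. For smooth losses, Zhang et al. [21] proved the lower bound $1/(\eta T)+\eta T/n$ in the noisy case, and left a gap in the noiseless case for $\eta T\gg n$. None of these results covers $0<\alpha<1$ or tracks the noise level.

## 3 Problem Formulation

Let $S=(z_1,\dots,z_n)$, $n\ge2$, be drawn independently from a distribution $\rho$. For a loss $f$, put
$$
F(w)=\mathbb E_z[f(w;z)],\qquad F_S(w)=\frac1n\sum_{i=1}^nf(w;z_i).
$$
Let $\Omega\subseteq\mathbb R^d$ be closed and convex with $0\in\Omega$, and let $\Pi_\Omega$ be the projection onto it. Norms are Euclidean, $[n]=\{1,\dots,n\}$ and $0^0=1$. In formal statements, $\lesssim$ and $\gtrsim$ hide absolute constants, and a subscript $\alpha$ allows dependence on $\alpha$.

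**Definition 1 (SGD).** Let $\partial f$ be a measurable choice of subgradient, and let $i_1,i_2,\dots$ be independent and uniform on $[n]$. Starting from $w_1=0$, set
$$
w_{t+1}=\Pi_\Omega\big(w_t-\eta_t\partial f(w_t;z_{i_t})\big),\qquad
\tau=\sum_{t=1}^T\eta_t,\qquad \bar w=\frac1\tau\sum_{t=1}^T\eta_tw_t .
$$

**Definition 2 (On-average model stability [10]).** Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy $\tilde z_i$. An algorithm $A$ is $\epsilon$-stable if $\frac1n\sum_i\mathbb E\|A(S)-A(S^{(i)})\|^2\le\epsilon^2$.

**Assumption 1.** Let $\alpha\in[0,1]$ and $L>0$. Each $f(\cdot;z)$ is nonnegative and convex on $\mathbb R^d$. It is also $(\alpha,L)$-*smooth*, meaning that $\|g-g'\|\le L\|w-w'\|^\alpha$ for all subgradients $g$ at $w$ and $g'$ at $w'$.

**Assumption 2.** Let $D>0$ and $\nu,\sigma\ge0$. There are $w^*\in\Omega$ and subgradients $g^*(z)$ of $f(\cdot;z)$ at $w^*$ such that $\langle\mathbb Eg^*(z),w-w^*\rangle\ge0$ for all $w\in\Omega$, and
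$$
\|w^*\|\le D,\qquad F(w^*)\le\nu,\qquad \mathbb E\|g^*(z)\|^2\le\sigma^2 .
$$

The variational inequality is the optimality condition for $w^*$ to minimize $F$ over $\Omega$. By Lemma A.1(a) and Jensen's inequality, we may and do assume
$$
\sigma\le2L^{\frac1{1+\alpha}}\nu^{\frac{\alpha}{1+\alpha}}. \tag{3.1}
$$
With equality in (3.1) the moment condition is automatic, and we recover the setting of [10].

If $\alpha<1$, put $r_t=(2L\eta_t)^{1/(1-\alpha)}$. If $\alpha=1$, we always require $\eta_t\le1/(2L)$ and put $r_t=0$. Our results are expressed through
$$
R^2=D^2+\min\Big\{\nu\tau,\ \sigma^2\Big(\frac{\tau^2}{n}+\sum_{t=1}^T\eta_t^2\Big)\Big\},\qquad
\Delta^2=\sum_{t=1}^Tr_t^2,\qquad Q^2=R^2+\Delta^2. \tag{3.2}
$$
The length $R$ combines the initial distance to $w^*$ with the drift caused by noise. The length $\Delta$ measures the expansion caused by the lack of smoothness.

## 4 Stability and Upper Bounds

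### 4.1 Excess risk via on-average model stability

We apply stability to the loss minus its tangent plane at $w^*$. This remainder is nonnegative and vanishes at $w^*$, so it behaves like a noiseless loss. The tangent plane is linear and can be controlled without stability. The following theorem is proved in Appendix B.

**Theorem 1 (Excess risk via model stability).** *Let Assumptions 1 and 2 hold. If $A$ is $\epsilon$-stable with square-integrable output in $\Omega$, then*
$$
\mathbb E[F(A(S))]-F(w^*)\le2\,\mathbb E[F_S(A(S))-F_S(w^*)]+\frac{2\sigma}{\sqrt n}\big(\mathbb E\|A(S)-w^*\|^2\big)^{\frac12}+2L\epsilon^{1+\alpha}.
$$

**Remark 1.** Theorem 2(c) of [10], with its free parameter optimized, bounds the estimation error by a multiple of $\epsilon\,(\mathbb E F(A(S)))^{\alpha/(1+\alpha)}$. For a noisy problem, that bound needs $\epsilon\lesssim n^{-1/2}$ to give the rate $n^{-1/2}$. Theorem 1 needs only $\epsilon\lesssim n^{-1/(2+2\alpha)}$.

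### 4.2 Application to SGD

We treat the smooth and non-smooth cases together. The proofs are in Appendix C.

**Stability bounds.** The next bound does not require monotone step sizes.

**Theorem 2 (Stability bounds).** *Under Assumptions 1 and 2, the iterates $w_1,\dots,w_{T+1}$ and the average $\bar w$ are $\epsilon$-stable with*
$$
\epsilon=\Delta+\frac{13Q}{\sqrt n}+\frac{14\,(L\tau Q^{2\alpha})^{\frac1{1+\alpha}}}{n}.
$$

**Generalization bounds.** Part (a) below is the main upper bound. Part (b) limits the risk of badly tuned runs, and Part (c) is useful for few passes.

**Theorem 3 (Generalization bounds).** *Let Assumptions 1 and 2 hold.*

*(a) We have*
$$
\mathbb E[F(\bar w)]-F(w^*)\lesssim\frac{R^2}{\tau}+\frac{L^2\tau R^{2\alpha}}{n^{1+\alpha}}+L\Delta^{1+\alpha}.
$$

*(b) If $\Omega=\mathbb R^d$, then $\mathbb E[F(\bar w)]-F(w^*)\le6L(R^{1+\alpha}+\Delta^{1+\alpha})$.*

*(c) We have $\mathbb E[F(\bar w)]-F(w^*)\le15e^{T/n}Q^2/\tau$.*

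To state the tuned rates, define
$$
\varepsilon_n=\frac{\sigma D}{\sqrt n}+LD^{1+\alpha}n^{-\frac{1+\alpha}2},\qquad
\varepsilon_{n,T}=\varepsilon_n+LD^{1+\alpha}T^{-\frac{(1+\alpha)^2}{4}}.
$$

**Corollary 4.** *Let Assumptions 1 and 2 hold, and let $T\ge n$.*

*(a) If $\eta_t=D^2/(2T\varepsilon_{n,T})$, then $\mathbb E[F(\bar w)]-F(w^*)\lesssim\varepsilon_{n,T}$.*

*(b) If $\eta_t=D^2/(2T\varepsilon_n)$, then $\mathbb E[F(\bar w)]-F(w^*)\lesssim e^{T/n}\varepsilon_n$.*

**Remark 2.** Fix $L$, $D$ and $\nu$. Part (a) gives the rate $n^{-1/2}$ for every $T\ge\max\{n,n^{2/(1+\alpha)^2}\}$. For $0<\alpha<1$ we have $(2-\alpha)(1+\alpha)>2$, so this exponent is strictly smaller than $(2-\alpha)/(1+\alpha)$. For example, at $\alpha=1/4$ it drops from $1.4$ to $1.28$. With $T=n$, Part (b) gives $n^{-1/2}$ for every $\alpha$, and $n^{-(1+\alpha)/2}$ when $\nu=0$.

## 5 Matching Lower Bounds

Let $\eta_t=\eta$ and $\Omega=\mathbb R^d$. Denote by $\mathcal E(\eta,T,n)$ the supremum of $\mathbb E[F(\bar w)]-F(w^*)$ over all dimensions, distributions, losses and subgradient choices that satisfy Assumptions 1 and 2 with the given $\alpha,L,D,\nu,\sigma$. Our main theorem identifies this quantity. It is proved in Appendix D.

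**Theorem 5 (Worst-case excess risk).** *For every $\alpha\in[0,1]$ there is a constant $C_\alpha$ with the following property. If (3.1) holds, $T\ge C_\alpha n\log n$ and $0<2L\eta\le D^{1-\alpha}$, then*
$$
\mathcal E(\eta,T,n)\asymp_\alpha\min\Big\{LR^{1+\alpha},\ \frac{R^2}{\tau}+\frac{L^2\tau R^{2\alpha}}{n^{1+\alpha}}\Big\}+L\Delta^{1+\alpha}. \tag{5.1}
$$
*For $\alpha=1$, the condition $T\ge n$ suffices.*

**Corollary 6.** *If (3.1) holds, $T\ge C_\alpha n\log n$ and $\sigma\le LD^\alpha\sqrt n$, then*
$$
\inf_{0<2L\eta\le D^{1-\alpha}}\mathcal E(\eta,T,n)\asymp_\alpha\varepsilon_{n,T}.
$$

**Remark 3.** Take $L=D=\nu=1$ and $\sigma=n^{-\beta}$ with $0\le\beta\le\alpha/2$. Among budgets $T\ge C_\alpha n\log n$, the rate $\varepsilon_n$ is attainable exactly when $T$ is at least of order
$$
n^{(2+4\beta)/(1+\alpha)^2}.
$$
The case $\beta=0$ shows that the exponent in Remark 2 is exact. It also shows that every budget $T\ge n$ gives the rate $n^{-1/2}$ if and only if $\alpha\ge\sqrt2-1$. For smaller $\alpha$, tuned SGD attains this rate at $T=n$, is polynomially worse at $T=\lceil C_\alpha n\log n\rceil$, and recovers only at $T\asymp n^{2/(1+\alpha)^2}$. In the noiseless case, Corollary 6 shows that the budget $n^{2/(1+\alpha)}$ of [10] is the exact recovery point.

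**Remark 4.** For $\alpha<1$, the order $n\log n$ in Theorem 5 is necessary. Take $L=D=1$, $\nu=0$ and $2\eta=T^{-(1-\alpha)/2}$, so that $\Delta=1$. The right side of (5.1) is then at least one. Theorem 3(c), however, gives $O(n^{-1/4})$ for $n\le T\le\frac14n\log n$.

## 6 Conclusions

We determined the worst-case excess risk of multi-pass SGD for nonnegative convex losses with Hölder continuous subgradients, at every noise level. The upper bound comes from applying stability after removing the tangent plane at the best model. The lower bounds show that each remaining term is incurred by SGD on some problem.

Our lower bounds concern constant step sizes without projection, and they use very large dimensions. For $\alpha<1$ and $n\ll T<C_\alpha n\log n$ we have upper bounds but no complete characterization. This window and the dependence on the dimension are not settled here.

## A Optimization Error Bounds

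Integrating along a segment shows that a convex $(\alpha,L)$-smooth function $h$ satisfies
$$
h(w')\le h(w)+\langle g,w'-w\rangle+\frac{L}{1+\alpha}\|w'-w\|^{1+\alpha} \tag{A.1}
$$
for every subgradient $g$ at $w$. In the next lemma, Part (a) is the self-bounding property [16, 20], Part (c) uses a device from [13], and Part (d) is a variant of a lemma in [10].

**Lemma A.1.** *Let $h\ge0$ be convex and $(\alpha,L)$-smooth, with subgradients $g$ at $w$ and $g'$ at $w'$. Then*

*(a) $\|g\|\le2L^{\frac1{1+\alpha}}h(w)^{\frac\alpha{1+\alpha}}$;*

*(b) $h(w')\le2h(w)+2L\|w-w'\|^{1+\alpha}$;*

*(c) $\eta_t^2\|g\|^2\le\eta_th(w)+r_t^2$;*

*(d) $\|(w-\eta_tg)-(w'-\eta_tg')\|^2\le\|w-w'\|^2+r_t^2$.*

*Proof.* Moving a distance $s>0$ in the direction $-g$ in (A.1) gives $s\|g\|\le h(w)+Ls^{1+\alpha}$. For (a), take $s=(h(w)/L)^{1/(1+\alpha)}$, or let $s\to0$ if $h(w)=0$. For (b), take $s=\|w-w'\|$ and insert the result in (A.1).

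We have $\frac{2L\eta_t}{1+\alpha}s^{1+\alpha}\le(s^2+r_t^2)/2$. This is Young's inequality if $\alpha<1$ and the step size condition if $\alpha=1$. Apply (A.1) at the point $w-2\eta_tg$ and multiply by $2\eta_t$ to get
$$
0\le2\eta_th(w)-2\eta_t^2\|g\|^2+r_t^2/2 .
$$
This proves (c).

Finally, apply (c) to the nonnegative function $h(\cdot)-h(w')-\langle g',\cdot-w'\rangle$. Its value at $w$ is at most $\langle g-g',w-w'\rangle$, so
$$
\eta_t^2\|g-g'\|^2\le\eta_t\langle g-g',w-w'\rangle+r_t^2 .
$$
Expanding the square proves (d). ∎

We use two ways of splitting the loss as
$$
f(w;z)=h(w;z)+\langle g(z),w-w^*\rangle+c(z).
$$

- **Splitting I:** $g=g^*$, $c(z)=f(w^*;z)$ and $(\sigma_0,\nu_0)=(\sigma,0)$.
- **Splitting II:** $g=0$, $c=0$ and $(\sigma_0,\nu_0)=(0,\nu)$.

Measuring gradient noise at the optimum, as in Splitting I, is standard in convergence analysis [12]. Splitting II corresponds to the analysis in [10].

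In both cases $h(\cdot;z)$ is nonnegative, convex and $(\alpha,L)$-smooth. Let $H$ and $H_S$ be its population and empirical means, and put
$$
\ell(w)=\langle\mathbb Eg(z),w-w^*\rangle,\qquad \zeta=\frac1n\sum_ig(z_i)-\mathbb Eg(z).
$$
Then $\ell\ge0$ on $\Omega$, $H(w^*)\le\nu_0$, $\mathbb E\|g(z)\|^2\le\sigma_0^2$ and $\mathbb E\|\zeta\|^2\le\sigma_0^2/n$. Moreover,
$$
F(w)-F(w^*)\le H(w)+\ell(w). \tag{A.2}
$$
Unless stated otherwise, we use the splitting that attains the minimum in (3.2). Thus $R^2=D^2+\nu_0\tau+\sigma_0^2(\tau^2/n+\sum_t\eta_t^2)$.

**Lemma A.2.** *Under Assumptions 1 and 2,*
$$
\max_{t\le T+1}\mathbb E\|w_t-w^*\|^2\le6Q^2,\qquad
\sum_{t=1}^T\eta_t\,\mathbb E[H_S(w_t)+4\ell(w_t)]\le12Q^2 .
$$

*Proof.* Write $u_t=w_t-w^*$, $z=z_{i_t}$ and $\partial f(w_t;z)=\gamma+g(z)$, where $\gamma$ is a subgradient of $h(\cdot;z)$. The projection is non-expansive and $\|\gamma+g(z)\|^2\le\frac32\|\gamma\|^2+3\|g(z)\|^2$. Convexity and Lemma A.1(c) therefore give
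$$
\|u_{t+1}\|^2\le\|u_t\|^2-\frac{\eta_t}2h(w_t;z)+2\eta_th(w^*;z)-2\eta_t\langle g(z),u_t\rangle+3\eta_t^2\|g(z)\|^2+\frac32r_t^2 .
$$
The mean of $\langle g(z),u_t\rangle$ over $i_t$ is $\ell(w_t)+\langle\zeta,u_t\rangle$. With $a_t=\mathbb E\|u_t\|^2$, the Cauchy–Schwarz inequality yields
$$
a_{t+1}+\frac{\eta_t}2\mathbb E[H_S(w_t)+4\ell(w_t)]\le a_t+2\eta_t\nu_0+2\eta_t\sigma_0\sqrt{a_t/n}+3\eta_t^2\sigma_0^2+\frac32r_t^2 .
$$
In particular, $M=\max_{t\le T+1}a_t$ is finite. Sum these inequalities and use $2\tau\sigma_0\sqrt{M/n}\le2\sigma_0^2\tau^2/n+M/2$. For every $t\le T$ we obtain
$$
a_{t+1}+\frac12\sum_{s\le t}\eta_s\mathbb E[H_S(w_s)+4\ell(w_s)]\le3Q^2+M/2 .
$$
Since also $a_1\le Q^2$, we have $M\le6Q^2$. Both claims follow. ∎

## B Proof on Excess Risk via Model Stability

*Proof of Theorem 1.* The model $A(S^{(i)})$ is independent of $z_i$ and has the law of $A(S)$. For either splitting, Lemma A.1(b) and Jensen's inequality give
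$$
\mathbb E[H(A(S))]=\frac1n\sum_i\mathbb E[h(A(S^{(i)});z_i)]\le2\,\mathbb E[H_S(A(S))]+2L\epsilon^{1+\alpha}. \tag{B.1}
$$
Now use Splitting I. For $w\in\Omega$ we have $F(w)-F(w^*)\le H(w)+2\ell(w)$ and
$$
H_S(w)+\ell(w)=F_S(w)-F_S(w^*)-\langle\zeta,w-w^*\rangle .
$$
Combine these relations with (B.1), and bound the term containing $\zeta$ by the Cauchy–Schwarz inequality. ∎

## C Proofs of the Upper Bounds

### C.1 Stability bounds

*Proof of Theorem 2.* Let $w_t^{(i)}$ be the iterates on $S^{(i)}$ with the same indices, and let $d_{t,i}=\|w_t-w_t^{(i)}\|$. Put $b_{t,i}=\|\partial f(w_t;z_i)\|$ and $\tilde b_{t,i}=\|\partial f(w_t^{(i)};\tilde z_i)\|$.

If $i_t\ne i$, then $d_{t+1,i}^2\le d_{t,i}^2+r_t^2$ by Lemma A.1(d). If $i_t=i$, then $d_{t+1,i}\le d_{t,i}+\eta_t(b_{t,i}+\tilde b_{t,i})$. For nonnegative numbers we have $\sqrt{(a+b)^2+r^2}\le\sqrt{a^2+r^2}+b$. Induction therefore gives, for all $t\le T+1$,
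$$
d_{t,i}\le\Delta+K_i+\tilde K_i,\qquad K_i=\sum_{s=1}^T\eta_s\mathbb I[i_s=i]\,b_{s,i}. \tag{C.1}
$$
Here $\tilde K_i$ is defined in the same way from $\tilde b_{s,i}$, and it has the same law as $K_i$.

Let $G_s^2=\frac1n\sum_i\mathbb E[b_{s,i}^2]$. Write $\mathbb I[i_s=i]=(\mathbb I[i_s=i]-\frac1n)+\frac1n$. The first part produces orthogonal martingale differences, so Minkowski's inequality gives
$$
\Big(\frac1n\sum_i\mathbb EK_i^2\Big)^{\frac12}\le\Big(\frac1n\sum_s\eta_s^2G_s^2\Big)^{\frac12}+\frac1n\sum_s\eta_sG_s . \tag{C.2}
$$
Put $e_s=\mathbb E[H_S(w_s)]$. By Lemmas A.1(c) and A.2,
$$
\sum_s\eta_s^2G_s^2\le2\sum_s\big(\eta_s^2\sigma_0^2+\eta_se_s+r_s^2\big)\le26Q^2 .
$$
Lemma A.1(a) and Jensen's inequality give $G_s\le\sigma_0+2L^{1/(1+\alpha)}e_s^{\alpha/(1+\alpha)}$. By concavity,
$$
\sum_s\eta_sG_s\le\sigma_0\tau+2L^{\frac1{1+\alpha}}\tau\Big(\frac{12Q^2}\tau\Big)^{\frac\alpha{1+\alpha}}\le\sqrt n\,Q+7(L\tau Q^{2\alpha})^{\frac1{1+\alpha}} .
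$$
Insert these bounds in (C.2), and use (C.1) and $2(\sqrt{26}+1)\le13$. This proves the claim for the iterates. The claim for $\bar w$ follows by convexity. ∎

### C.2 Generalization bounds

*Proof of Theorem 3.* We begin with Part (a). Suppose $\Delta\le R$, so that $Q^2\le2R^2$. By (A.2), (B.1), convexity and Lemma A.2,
$$
\mathbb E[F(\bar w)]-F(w^*)\le24Q^2/\tau+2L\epsilon^{1+\alpha}.
$$
Theorem 2 gives
$$
L\epsilon^{1+\alpha}\lesssim L\Delta^{1+\alpha}+\frac{LR^{1+\alpha}}{n^{(1+\alpha)/2}}+\frac{L^2\tau R^{2\alpha}}{n^{1+\alpha}} .
$$
The middle term is the geometric mean of $R^2/\tau$ and the last term. This proves (a) in this case.

Suppose instead that $\Delta>R$. Then $\alpha<1$ and $Q^2\le2\Delta^2$. By (A.2), Lemma A.1(b) at $w^*$ and Lemma A.2, the excess risk is at most
$$
2\nu_0+12LQ^{1+\alpha}+3Q^2/\tau\le12LQ^{1+\alpha}+5Q^2/\tau .
$$
The number $\Delta^{1-\alpha}$ is the $\ell_{2/(1-\alpha)}$ norm of $(2L\eta_t)_t$, so it is at most $2L\tau$. Hence $\Delta^2/\tau\le2L\Delta^{1+\alpha}$, and (a) follows.

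For Part (b), note that $\mathbb Eg^*(z)=0$ when $\Omega=\mathbb R^d$. Then (A.1) gives $F(w)-F(w^*)\le L\|w-w^*\|^{1+\alpha}$. Apply Lemma A.2 and $Q^{1+\alpha}\le R^{1+\alpha}+\Delta^{1+\alpha}$.

For Part (c), run SGD with the same step sizes on a sample $S'$ of size $n+1$, and call the iterates $w_t'$. With probability $(n/(n+1))^{t-1}\ge e^{-T/n}$, the index $n+1$ is not drawn before step $t$. Given this event, $w_t'$ has the law of $w_t$ and is independent of $z_{n+1}$. By symmetry and $h\ge0$,
$$
\mathbb E[H_{S'}(w_t')]=\mathbb E[h(w_t';z_{n+1})]\ge e^{-T/n}\,\mathbb E[H(w_t)].
$$
The proof of Lemma A.2 applies to $S'$ with the same splitting, and increasing $n$ does not increase $Q$. Therefore $\mathbb E[H(\bar w)]\le12e^{T/n}Q^2/\tau$. Add $\mathbb E[\ell(\bar w)]\le3Q^2/\tau$ and use (A.2). ∎

*Proof of Corollary 4.* In both parts $\sigma\tau/\sqrt n\le D/2$ and $\sum_t\eta_t^2\le\tau^2/n$. Hence $R^2\le2D^2$.

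In Part (a) we have $2L\eta\le D^{1-\alpha}T^{-(1-\alpha)(3+\alpha)/4}$. This gives $\Delta\le DT^{-(1+\alpha)/4}$, and it gives the step size condition when $\alpha=1$. Since $\tau=D^2/(2\varepsilon_{n,T})$ and $L^2D^{2+2\alpha}/n^{1+\alpha}\le\varepsilon_{n,T}^2$, every term in Theorem 3(a) is $O(\varepsilon_{n,T})$.

In Part (b) we have $2L\eta\le D^{1-\alpha}T^{-(1-\alpha)/2}$, so $\Delta\le D$. Apply Theorem 3(c). ∎

## D Proofs of the Lower Bounds

The constructions use the convex functions
$$
\phi(u)=\frac{\|u\|^{1+\alpha}}{1+\alpha},\qquad \psi(t)=\int_0^t\min\{1,s_+\}\,ds,
$$
where $s_+=\max\{s,0\}$. We take $\nabla\phi(u)=\|u\|^{\alpha-1}u$ and $\nabla\phi(0)=0$.

The function $\phi$ is $(\alpha,3)$-smooth. For $\alpha=0$ its subgradients lie in the unit ball. For $\alpha>0$ and $\|u\|\ge\|v\|$ with $u\ne0$,
$$
\|\nabla\phi(u)-\nabla\phi(v)\|\le\|u\|^{\alpha-1}\|u-v\|+\|u\|^{\alpha-1}(\|u\|-\|v\|)\le3\|u-v\|^\alpha .
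$$
The function $u\mapsto\phi(u_+)$ is also convex and $(\alpha,3)$-smooth, with subgradient $\nabla\phi(u_+)$. Composition with a linear map of norm $K$ multiplies the smoothness constant by at most $K^{1+\alpha}$.

### D.1 The cost of non-smoothness

The first construction uses random coordinate masks [15]. It steers SGD into coordinates that no training example penalizes [1, 2, 11], after waiting until the whole sample has been seen [17]. Those steering arguments rely on kinks of the loss, which do not exist for $\alpha>0$. We use instead a wave that grows from an exponentially small seed to the scale $r_t$. The seed is driven by a slowly moving coordinate, as in [21], which keeps the optimal risk at zero.

**Proposition D.1.** *Let $\alpha<1$, $T\ge C_\alpha n\log n$ and $2L\eta\le D^{1-\alpha}$. Then $\mathcal E\gtrsim_\alpha L\Delta^{1+\alpha}$, even if $\nu=\sigma=0$.*

*Proof.* Let $r=(2L\eta)^{1/(1-\alpha)}\le D$. It suffices to construct a nonnegative convex $(\alpha,1/2)$-smooth loss with $\|w^*\|=1$ and $F(w^*)=0$, on which SGD with step size one has risk $\gtrsim_\alpha T^{(1+\alpha)/2}$. Indeed, the loss $2Lr^{1+\alpha}f(w/r;z)$ is then $(\alpha,L)$-smooth, and its iterates with step size $\eta$ are $r$ times the original ones.

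**Construction.** Put $\mu=2\alpha/(1+\alpha)$, $t_0=\lceil n\log(2n)\rceil$, $N=2^n$ and $\lambda=1/25$. Choose $C_\alpha$ so large that
$$
T\ge16,\qquad T\ge4(t_0+1),\qquad(1-\mu)T\ge8\log T .
$$
Define
$$
\xi_\infty=(2^{-\alpha}\lambda)^{\frac1{1-\alpha}},\qquad \xi_k=\xi_\infty e^{-T\mu^k}\ \ (k\ge0),\qquad \theta_k=\frac{\xi_{k-1}}{2\xi_k}\le\frac12,\qquad \delta=\xi_0T\sqrt N .
$$
Direct substitution gives
$$
\lambda(\theta_k\xi_{k-1})^\alpha=\xi_k,\qquad T\xi_0^2\le\xi_1^2,\qquad \xi_k\ge\xi_\infty/e\ \text{ for }k\ge T/8. \tag{D.1}
$$
Also $T\delta\le T^22^{T/2}e^{-T}\le1/4$.

The parameter $w$ consists of a scalar $v$ and numbers $u_{j,k}$ with $j\in[N]$ and $0\le k\le T$. The example $z$ is uniform on $\{0,1\}^N$. Define a vector $a_z$ and an affine map $y(w)$ by
$$
\langle a_z,w\rangle=-v-\frac1{T\sqrt N}\sum_j(1-Tz(j))\,u_{j,0},
$$
$$
y_{j,1}=\theta_1(u_{j,0}-t_0\xi_0)-u_{j,1},\qquad y_{j,k}=\theta_ku_{j,k-1}-u_{j,k}\quad(2\le k\le T).
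$$
The loss is $f=f_1+f_2+f_3$, where
$$
f_1=\frac\delta2\,\psi\big(2+2\langle a_z,w\rangle\big),\qquad f_2=\lambda\phi\big(y(w)_+\big),\qquad f_3=\lambda\phi\big((z(j)u_{j,k})_{j\in[N],\,k\ge1}\big).
$$
We have $\|a_z\|^2\le2$, and the linear part of $y$ has norm at most $3/2$. So the smoothness constant is at most $4\delta+\frac{27}4\lambda+3\lambda\le\frac12$. All three terms vanish at the point $w^*$ given by $v=1$ and $u=0$.

**Trajectory.** With probability $(1-1/N)^{N-1}\ge1/e$, there is exactly one $J\in[N]$ with $z_i(J)=0$ for all $i$. Independently, with probability at least $1/2$, every training index is drawn in the first $t_0$ steps. We work on the intersection of these events and describe the trajectory by induction.

As long as $\langle a_z,w\rangle\ge-1/2$, a step on $f_1$ adds $\delta$ to $v$ and $\xi_0(1-Tz(j))$ to $u_{j,0}$. Along the trajectory below, each step changes $u_{j,0}$ by at most $T\xi_0$. Hence $|\langle a_z,w\rangle|\le2T\delta\le1/2$, and this condition persists.

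During the first $t_0+1$ steps, the current point has $u_{j,0}\le t_0\xi_0$ and $u_{j,k}=0$ for $k\ge1$. The gradients of $f_2$ and $f_3$ are then zero.

For $j\ne J$, some example drawn in the first $t_0$ steps has $z(j)=1$. From then until time $T$ we have $u_{j,0}\le0$. Thus $y_{j,k}\le0$ and $u_{j,k}=0$ for all $k\ge1$ throughout the run. Since $z_i(J)=0$, the term $f_3$ never contributes to an update.

Now consider block $J$. We claim that, after $t_0+1+m\le T$ steps, the only positive entry of $y$ is $y_{J,m+1}=\theta_{m+1}\xi_m$. For $m\ge1$ we also claim that $u_{J,0}\le T\xi_0$ and
$$
u_{J,k}=\xi_k/2\ \ (1\le k<m),\qquad u_{J,m}=\xi_m,\qquad u_{J,k}=0\ \ (k>m). \tag{D.2}
$$
The claim holds for $m=0$, because then $u_{J,0}=(t_0+1)\xi_0$.

If it holds for $m$, then by (D.1) the next step on $f_2$ adds $\xi_{m+1}$ to $u_{J,m+1}$ and subtracts $\theta_{m+1}\xi_{m+1}=\xi_m/2$ from $u_{J,m}$. This gives (D.2) for $m+1$, and $u_{J,0}$ increases by at most $\xi_0$ per step. In any state of the form (D.2),
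$$
y_{J,1}\le\frac{T\xi_0^2-\xi_1^2}{2\xi_1}\le0,\qquad y_{J,k}\le\frac{\xi_{k-1}}4-\frac{\xi_k}2<0\quad(2\le k\le m).
$$
Also $y_{J,m+1}=\theta_{m+1}\xi_m$, and all later entries are zero. This completes the induction.

**Risk.** Let $T/8\le k\le T/4$. The coordinate $u_{J,k}$ is always nonnegative, and it is at least $\xi_\infty/(2e)$ in at least $T-t_0-1-k\ge T/2$ of the averaged iterates. There are at least $T/16$ such $k$. Hence the averaged block $\bar u_J=(\bar u_{J,k})_{k\ge1}$ has norm at least $\xi_\infty\sqrt T/(16e)$. A fresh example has $z(J)=1$ with probability $1/2$, so
$$
F(\bar w)\ge\frac\lambda2\phi(\bar u_J)\gtrsim_\alpha T^{(1+\alpha)/2}.
$$
This holds with probability at least $1/(2e)$, and $F\ge0$ always. ∎

### D.2 The effect of noise

In this subsection and the next we assume $T\ge n$ and $\Delta\le R$. We show that noise can play the role of an initial distance of order $R$. Drift caused by sampling noise was also used in [21]. Here it is spread over $n$ coordinates, so that the bounds $\nu$ and $\sigma$ hold together.

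Let $N=4n^2$, and let $z=(x,j,y)$ be uniform on $[N]\times[N]\times\{\pm1\}$. The parameter is a matrix with the Frobenius norm. It has $N$ columns, and its rows are indexed by a finite set $\mathcal A$ with a distinguished element $\emptyset$. Write $U=w-w^*$, and likewise $U_t$ and $\bar U$. Let $\mathcal G$ be the event that $x_1,\dots,x_n$ are distinct and $j_1,\dots,j_n$ are distinct. A union bound gives $\Pr(\mathcal G)\ge3/4$.

**Lemma D.2.** *Let $p(U;x)$ be nonnegative, convex and $(\alpha,L/2)$-smooth, with $p(0;x)=0$. There are $w^*$ and a function $q(U;j,y)$ such that $f=p+q$ satisfies Assumptions 1 and 2. Both $U_1$ and $\nabla q$ are supported on row $\emptyset$, and the following hold.*

*(a) $F(w)-F(w^*)\ge\mathbb E_x[p(U;x)]$.*

*(b) $\mathbb E\|U_t\|^2\le12R^2$ for $t\le T$, and $\mathbb E\big[\frac1n\sum_ip(\bar U;x_i)\big]\le24R^2/\tau$.*

*(c) On $\mathcal G$ there are a unit vector $\omega\in\mathbb R^N$, depending only on $(j_i,y_i)_{i\le n}$, and a scalar $X$ with $\mathbb E[X\mid\mathcal G]\ge R/180$ such that*
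$$
\bar U\omega=Xe_\emptyset-\eta\sum_{t=1}^T\frac{T-t}T\,\partial p(U_t;x_{i_t})\,\omega .
$$

*Proof.* If $D^2\ge R^2/2$, take $q=0$, a fixed unit vector $\omega$, and $w^*=-De_\emptyset\omega^\top$. Then the assumptions hold with $g^*=0$, and (a) and (c) hold with $X=D$.

Otherwise $R^2/2<\min\{\nu\tau,2\sigma^2\tau^2/n\}$. Take $w^*=0$ and
$$
s=\frac{R\sqrt n}{30\tau}\le\frac\sigma{15},\qquad b=\frac\nu{2s}\ge\frac{15R}{2\sqrt n},\qquad q(U;j,y)=sb\,\psi\Big(2-\frac{yU_{\emptyset j}}b\Big).
$$
By (3.1), the smoothness constant of $q$ is at most $sb^{-\alpha}=2^\alpha s^{1+\alpha}\nu^{-\alpha}\le L/2$. At $U=0$ its value is $3\nu/4$, and its gradient has norm $s$ and mean zero. So zero minimizes the mean of $q$. This proves the assumptions and (a).

Put $\omega=n^{-1/2}\sum_iy_ie_{j_i}$. Summing the updates gives the identity in (c) with
$$
X=\frac{\eta s}{\sqrt n}\sum_{t=1}^T\frac{T-t}T\,\psi'\Big(2-\frac{y_{i_t}(U_t)_{\emptyset j_{i_t}}}b\Big).
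$$
Each derivative is nonnegative, and it equals one unless $|(U_t)_{\emptyset j_{i_t}}|>b$. On $\mathcal G$ the $j_i$ are distinct. By Lemma A.2, the probability that this exception and $\mathcal G$ both occur is therefore at most
$$
\frac{\mathbb E\|U_t\|^2}{nb^2}\le\frac{12R^2}{nb^2}\le\frac14 .
$$
Its conditional probability given $\mathcal G$ is thus at most $1/3$, and
$$
\mathbb E[X\mid\mathcal G]\ge\frac{\eta s}{\sqrt n}\cdot\frac{T-1}2\cdot\frac23\ge\frac R{180}.
$$

In both cases $h\ge p$ under either splitting. Hence (b) follows from Lemma A.2, convexity and $Q^2\le2R^2$. ∎

### D.3 The cost of short and long training

Put $\kappa=L\tau R^{\alpha-1}$. Then
$$
\frac{R^2}\tau=\frac{LR^{1+\alpha}}\kappa,\qquad \frac{L^2\tau R^{2\alpha}}{n^{1+\alpha}}=LR^{1+\alpha}\frac{\kappa}{n^{1+\alpha}} .
$$

**Proposition D.3.** *If $T\ge n$ and $\Delta\le R$, then $\mathcal E\gtrsim LR^{1+\alpha}\min\{1,1/\kappa\}$.*

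*Proof.* Apply Lemma D.2 with $\mathcal A=\{\emptyset\}$ and $p(U;x)=\lambda\phi(U)$, where $\lambda=\min\{L/6,R^{1-\alpha}/(1800\tau)\}$. Part (b) gives
$$
\mathbb E\big[\|\partial p(U_t;x_{i_t})\|\mid\mathcal G\big]\le\tfrac43\lambda(12R^2)^{\alpha/2}\le5\lambda R^\alpha .
$$
Part (c) then gives $\mathbb E[\bar U\omega\mid\mathcal G]\ge R/180-5\lambda R^\alpha\tau\ge R/360$. By Part (a) and Jensen's inequality, the excess risk is $\gtrsim\lambda R^{1+\alpha}$. ∎

In the last construction, fitting the sample forces the model to spread over subsets of the sample. A fresh example then finds many of its constraints violated. The weights on the lattice of subsets resemble those of learning graphs [3], although we use no result from that theory.

**Proposition D.4.** *If $T\ge n$ and $\Delta\le R$, then $\mathcal E\gtrsim LR^{1+\alpha}\min\{1,\kappa/n^{1+\alpha}\}$.*

*Proof.* Let
$$
k=\Big\lfloor\min\Big\{\frac n2,\ \frac{10^{-13}\kappa^{2/(1+\alpha)}}n\Big\}\Big\rfloor .
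$$
If $k=0$, then $\kappa/n^{1+\alpha}\lesssim1/\kappa$, and Proposition D.3 suffices. Assume $k\ge1$.

**Construction.** Let $\mathcal A$ be the family of subsets of $[N]$ with at most $k$ elements. Define
$$
\pi_0=1,\qquad \pi_m=\frac1{\sqrt{mk}}\quad(1\le m\le k),\qquad c_m=\Big(\pi_m\Big/\binom nm\Big)^{1/2}.
$$
Then $\sum_m\pi_m\le3$ and $c_m\le c_{m-1}$. For $u\in\mathbb R^{\mathcal A}$ and $x\in[N]$, set
$$
(B_xu)_A=u_A-\frac{c_{|A|}}{c_{|A|-1}}\,u_{A\setminus\{x\}}\qquad(A\in\mathcal A,\ x\in A).
$$
The rows of $B_x$ have disjoint supports, so $\|B_x\|\le\sqrt2$. We can therefore apply Lemma D.2 with $p(U;x)=\frac L{12}\phi(B_xU)$.

**Symmetry.** Fix $V\subset[N]$ with $|V|=n$. Let $\mathcal G_V=\mathcal G\cap\{\{x_1,\dots,x_n\}=V\}$ and $v=\mathbb E[\bar U\omega\mid\mathcal G_V]$.

Permuting the labels $x$ permutes the rows of the whole trajectory. It leaves $\omega$, $X$, $\sum_ip(\bar U;x_i)$ and $\mathbb E_x[p(\bar U;x)]$ unchanged. The last three quantities thus have the same conditional expectation given $\mathcal G_V$ as given $\mathcal G$. Also, $v$ is invariant under permutations of $V$.

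For $x\in V$, the map $B_x^\top B_x$ preserves the space of vectors supported on subsets of $V$. So on $\mathcal G_V$ only rows indexed by subsets of $V$ ever become nonzero. Consequently there are numbers $\beta_0,\dots,\beta_k$ with
$$
v_A=c_{|A|}\,\beta_{|A|}\,\mathbb I[A\subseteq V].
$$

**One coefficient is large.** Let $W_A=c_{|A|}\mathbb I[A\subseteq V]$. Then $W_\emptyset=1$ and $B_xW=0$ for $x\in V$. Hence $W^\top\partial p(U;x)=0$ for $x\in V$, and Lemma D.2(c) gives
$$
\sum_{m=0}^k\pi_m\beta_m=\langle W,v\rangle=\mathbb E[X\mid\mathcal G]\ge\frac R{180}.
$$
It follows that $\max_m\beta_m\ge R/540$.

**All coefficients are large.** For every $x\in V$,
$$
\|B_xv\|^2=\sum_{m=1}^k\binom{n-1}{m-1}c_m^2(\beta_m-\beta_{m-1})^2=\sum_{m=1}^k\frac{m\pi_m}n(\beta_m-\beta_{m-1})^2=:\gamma^2 .
$$
Since $\|B_x\bar U\omega\|\le\|B_x\bar U\|$, Jensen's inequality and Lemma D.2(b) give $\frac L{24}\gamma^{1+\alpha}\le32R^2/\tau$. Thus $\gamma\le768R\kappa^{-1/(1+\alpha)}$. By the Cauchy–Schwarz inequality and the choice of $k$,
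$$
\sum_{m=1}^k|\beta_m-\beta_{m-1}|\le\gamma\Big(\sum_{m=1}^k\frac n{m\pi_m}\Big)^{\frac12}\le\gamma\sqrt{2nk}\le\frac R{1080}.
$$
Therefore $\beta_m\ge R/1080$ for every $m$.

**Risk.** If $x\notin V$, then $v_A=0$ whenever $x\in A$. Hence
$$
\|B_xv\|^2=\sum_{m=1}^k\binom n{m-1}c_m^2\beta_{m-1}^2=\sum_{m=1}^k\frac{m\pi_m}{n-m+1}\beta_{m-1}^2\ge\Big(\frac R{1080}\Big)^2\frac{2k}{3n}.
$$
A fresh $x$ lies outside $V$ with probability at least $1/2$. Lemma D.2(a), Jensen's inequality and $\Pr(\mathcal G)\ge3/4$ now give
$$
\mathcal E\gtrsim LR^{1+\alpha}(k/n)^{\frac{1+\alpha}2}\gtrsim LR^{1+\alpha}\min\{1,\kappa/n^{1+\alpha}\}. \qquad∎
$$

### D.4 Proofs of Theorem 5 and Corollary 6

*Proof of Theorem 5.* The upper bound follows from Parts (a) and (b) of Theorem 3.

If $\Delta>R$, the right side of (5.1) is at most $2L\Delta^{1+\alpha}$, and Proposition D.1 gives the lower bound. If $\Delta\le R$, use $\min\{a,b+c\}\le\min\{a,b\}+\min\{a,c\}$. The three resulting terms are bounded by Propositions D.3, D.4 and D.1. For $\alpha=1$ we have $\Delta=0$, so Proposition D.1 is not needed and $T\ge n$ suffices. ∎

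*Proof of Corollary 6.* The step size in Corollary 4(a) satisfies $2L\eta\le D^{1-\alpha}$, which gives the upper bound.

For the lower bound, note that $\varepsilon_{n,T}\le3LD^{1+\alpha}\le3LR^{1+\alpha}$. By Theorem 5 it suffices to show
$$
\Phi:=\frac{R^2}\tau+\frac{L^2\tau R^{2\alpha}}{n^{1+\alpha}}+L\Delta^{1+\alpha}\gtrsim\varepsilon_{n,T}.
$$
Let $P=LD^{1+\alpha}n^{-(1+\alpha)/2}$. The AM–GM inequality gives $\Phi\ge2P$ and
$$
\Phi\ge\frac{D^2}\tau+\min\Big\{\nu,\frac{\sigma^2\tau}n\Big\}\ge\min\Big\{\nu,\frac{2\sigma D}{\sqrt n}\Big\}.
$$
By (3.1), $\sigma D/\sqrt n\le2\nu^{\alpha/(1+\alpha)}P^{1/(1+\alpha)}\le2\nu+2P$. Hence $\Phi\gtrsim\varepsilon_n$.

It remains to bound the term $LD^{1+\alpha}T^{-(1+\alpha)^2/4}$. For $\alpha=1$ it is at most $P$. Let $\alpha<1$. If $2L\tau\le D^{1-\alpha}T^{(1+\alpha)^2/4}$, the term is at most $D^2/\tau$. Otherwise $\Delta\ge DT^{-(1+\alpha)/4}$, and the term is at most $L\Delta^{1+\alpha}$. ∎
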